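\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Dimz}{\mathrm{Dim}_\zeta}
\newcommand{\dimz}{\mathrm{dim}_\zeta}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pow}{\mathrm{pow}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\Pell}{\mathrm{Pell}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{{\bf Zeta-Dimension of Diophantine Equations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be a polynomial with integer coefficients, and let $N_P(n)$ be the
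number of integer solutions of $P=0$ of norm at most $n$. The
{\em zeta-dimension} of the solution set is the growth exponent
\[\limsup_{n\to\infty}\frac{\log N_P(n)}{\log n}.\]

We determine which exponents occur, the number of variables being
unrestricted. They are exactly the nonnegative reals that are upper limits
of computable sequences of rationals. We deduce this from a theorem on
exact asymptotics. Suppose that $f$ is nondecreasing, that it eventually
lies between $2^{(\log n)^\epsilon}$ and $n^C$, that $f(n+o(n))\sim f(n)$,
and that $\log f(2^t)$ is computable in polynomial time. Then
$N_P(n)\sim f(n)$ for some polynomial $P$ of degree four. For example,
there is a quartic equation with $(1+o(1))\,n^\pi$ integer solutions of
norm at most $n$.
\end{abstract}

\section{Introduction}\label{sec:1}

An infinite set of lattice points often has a short description, and the
kind of description may limit how fast the set can grow. Doty, Gu, Lutz,
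Mayordomo, and Moser \cite{DGLMM} developed zeta-dimension as a measure of
such growth. They showed that a sublattice of $\Z^d$ has dimension equal to
its rank, and that a self-similar set has the dimension of the corresponding
continuous fractal. They ended by asking whether definability from addition
and multiplication, in a certain circuit model, confines the dimension to a
few values. This paper treats the same question for the oldest kind of
arithmetical definition, a polynomial equation.

Here zeta-dimension is a classical quantity, the exponent in the number of
integer solutions of bounded size. The circle method \cite{Birch}, the
theory of homogeneous varieties \cite{DRS}, and Manin's conjecture for Fano
varieties \cite{FMT} all lead to counts of the shape
$c\,n^\alpha(\ln n)^\beta$, where $\alpha$ is a rational number determined
by the geometry. Less regular behavior is known at the logarithmic scale.
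Baragar \cite{Baragar} and Gamburd, Magee, and Ronan \cite{GMR} showed that
Markoff--Hurwitz equations can have about $(\ln n)^\beta$ solutions with
$\beta$ not an integer, and Silverman \cite{Sil95} asked whether these
$\beta$ are irrational. Those solution sets have zeta-dimension $0$. We know
of no earlier example of an equation whose zeta-dimension is irrational.

We prove two main results. The first is that every sufficiently regular and
efficiently computable growth rate, from $2^{(\log n)^\epsilon}$ up to
polynomial growth, is asymptotically equal to the number of integer
solutions of a quartic equation. The functions $n^\pi$, $n/\ln n$, and
$2^{\sqrt{\log n}}$ are examples, as is the oscillating counting function of
the discrete Cantor set. The second is a complete list of the
zeta-dimensions of Diophantine equations. They are the nonnegative upper
limits of computable sequences of rationals, so they need not be algebraic
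or even computable. This answer resembles Hochman and Meyerovitch's
description of the entropies of multidimensional shifts of finite type
\cite{HM}, in that computability is the only obstruction. Our equations have
many variables, and our results concern integer points, not rational points.

The theorem of Davis, Putnam, Robinson, and Matiyasevich \cite{Mat} says
that every computably enumerable set is a {\em projection} of a solution
set. It gives no control of the dimension of the solution set itself,
because the auxiliary unknowns contribute both to the norm of a solution and
to the number of solutions. The recent single-fold theorem \cite{OpenAI,CO}
makes these unknowns unique over $\N$, but two difficulties remain. To
prescribe an exponent, we need unknowns whose lengths are linear in the
length of the number being produced. Also, over $\Z$, each sign condition
brings a large and irregular number of representations by sums of squares.
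Most of our work goes into these two points.

Section \ref{sec:2} states the results on growth and dimension. Section
\ref{sec:3} describes the Diophantine definitions that they require, and
section \ref{sec:4} explains how to pass from $\N$ to $\Z$ while keeping an
asymptotic count. The proofs are in the appendices. We write $\log$ for the
binary logarithm and $\ln$ for the natural one, and $0\in\N$.

\section{Zeta-Dimension of Algebraic Sets}\label{sec:2}

For a nonempty set $A\subseteq\Z^d$, let $N_A(n)$ be the number of points of
$A$ of Euclidean norm at most $n$. The {\em zeta-dimension} $\Dimz(A)$ is
the infimum of those $s\ge0$ for which
$\sum_{\vec 0\ne\vec x\in A}\norm{\vec x}^{-s}$ converges. Cahen's entropy
characterization (see \cite{DGLMM}) gives the first of the formulas
\begin{equation}\label{eq:entropy}
\Dimz(A)=\limsup_{n\to\infty}\frac{\log N_A(n)}{\log n},\qquad
\dimz(A)=\liminf_{n\to\infty}\frac{\log N_A(n)}{\log n},
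\end{equation}
and the second defines the {\em lower zeta-dimension}. We call $A$
{\em algebraic} if it is the set $Z(P)$ of all zeros in $\Z^d$ of a
polynomial $P\in\Z[x_1,\dots,x_d]$, and we then write $N_P$ for $N_A$.

The curve $y=x^q$ has zeta-dimension $1/q$, and Cartesian powers of these
curves give every positive rational dimension. Our main theorem supplies
many more growth rates.

\begin{definition}
A nondecreasing function $f:[1,\infty)\to[1,\infty)$ is {\em admissible} if
it has the following properties.
\begin{enumerate}
\item Size: There are $\epsilon,C>0$ such that
$2^{(\log n)^\epsilon}\le f(n)\le n^C$ for all large $n$.
\item Regularity: $f(n')/f(n)\to1$ whenever $n\to\infty$ and $n'/n\to1$.
\item Computability: Given a rational $t\ge0$ and $k\in\N$, one can compute
$\varphi(t)=\log f(2^t)$ to within $2^{-k}$ in time polynomial in $k$ and
the binary length of $t$.
\end{enumerate}
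\end{definition}

\begin{theorem}[growth rates of algebraic sets]\label{th:growth}
For every admissible function $f$, there exist $d$ and a polynomial
$P\in\Z[x_1,\dots,x_d]$ of degree four such that
\[N_P(n)\sim f(n)\qquad(n\to\infty).\]
\end{theorem}

A real number is {\em polynomial-time computable} if it can be approximated
to within $2^{-k}$ in time polynomial in $k$. The real algebraic numbers,
$e$, $\pi$, and $\log 3$ are examples.

\begin{corollary}\label{co:power}
If $c>0$, $\alpha>0$, and $\beta$ are polynomial-time computable reals, then
there is a quartic $P$ with $N_P(n)\sim c\,n^\alpha(\ln n)^\beta$.
\end{corollary}

Some computability hypothesis is unavoidable here. The function $N_P$ is
computable on $\N$, so $N_P(n)\sim n^\alpha$ implies that $\alpha$ is
computable.

\begin{example}[the discrete Cantor set]
Extend the Cantor function from $[0,1]$ to $[0,\infty)$ by the rule
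$f(3x)=2f(x)$. For an integer $n\ge1$, $f(n)$ counts the integers in $[0,n)$
that have no ternary digit $1$. The Cantor function is H\"older continuous
and can be evaluated digit by digit, so $f$ is admissible on $[1,\infty)$.
Hence some quartic has asymptotically the same counting function as the
discrete Cantor set of \cite{DGLMM}. Its zeta-dimension is
$\alpha=1/\log3$, and $N_P(n)/n^\alpha$ has no limit.
\end{example}

Following Zheng and Weihrauch \cite{ZW}, call a real number $\Pi_2$ if it is
the limit superior of a computable sequence of rationals, and $\Sigma_2$ if
it is the limit inferior of such a sequence.

\begin{theorem}[zeta-dimensions of algebraic sets]\label{th:spectrum}
For real numbers $\beta$ and $\alpha$, the following are equivalent.
\begin{enumerate}
\item Some nonempty algebraic set $A$, in some $\Z^d$, has $\dimz(A)=\beta$
and $\Dimz(A)=\alpha$.
\item $0\le\beta\le\alpha$, $\beta$ is $\Sigma_2$, and $\alpha$ is $\Pi_2$.
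\end{enumerate}
In this case $A$ can be defined by one quartic equation. In particular, the
zeta-dimensions of algebraic sets are exactly the nonnegative $\Pi_2$ reals.
\end{theorem}

Thus Chaitin's halting probability is the growth exponent of a Diophantine
equation. A complicated exponent does not need more variables than a simple
one.

\begin{theorem}\label{th:universal}
There are $d_0$ and a quartic $P\in\Z[e,x_1,\dots,x_{d_0}]$ such that the
numbers $\Dimz(Z(P(e,\cdot)))$, for $e\in\N$, are exactly the $\Pi_2$ reals
in $[0,1]$. For each $d\ge d_0$, every $\Pi_2$ real in $[0,d-d_0+1]$ is the
zeta-dimension of the zero set of a quartic in $\Z^d$.
\end{theorem}

In counting problems it is customary to discard subvarieties that carry too
many points. The unusual dimensions survive this.

\begin{corollary}\label{co:irreducible}
For every $\Pi_2$ real $\alpha>0$, there is an irreducible variety $V$ in
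some $\C^d$ such that $V\cap\Z^d$ is Zariski dense in $V$,
$\Dimz(V\cap\Z^d)=\alpha$, and the integer points of each proper closed
subvariety of $V$ have zeta-dimension less than $\alpha$.
\end{corollary}

\section{Diophantine Definitions with Short Witnesses}\label{sec:3}

A {\em system} is a finite set of polynomial equations with integer
coefficients. In this section all parameters and unknowns range over $\N$.
We measure the length of $x\in\N$ by $\ell(x)=\lfloor\log(x+1)\rfloor+1$.

\begin{definition}
A system with parameters $\vec x$ and unknowns $y_1,\dots,y_l$
{\em defines} a function $g$ {\em at cost} $T$ if, for each $\vec x$ in the
domain of $g$, it has exactly one solution, and this solution satisfies
$y_1=g(\vec x)$ and $\ell(y_i)=O(T(\vec x))$ for all $i$.
\end{definition}

Everything starts from one function of superpolynomial growth. The idea of
getting such a function, with unique witnesses, from heights on an elliptic
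curve of rank one is due to OpenAI \cite{OpenAI}. Cantone and Omodeo
\cite{CO} simplified that proof using quotients of heights; see also
\cite{FF}. We need to keep track of sizes, so we prove the following
version.

\begin{lemma}\label{lm:elliptic}
There are $\kappa\in\Z^+$ and a function $\Lambda(A)$, for integers $A\ge2$,
that is definable at cost $(\log A)^2$ and satisfies
\[(\log A)^2\le\log\Lambda(A)\le\kappa(\log A)^2 .\]
\end{lemma}

The Pell equation method of Robinson \cite{Rob} then defines $2^m$ at
quadratic cost. This is too expensive for our purpose. However, a
solution of index $\sqrt m$ to a Pell equation with parameter $2^{\sqrt m}$
has just the length that Lemma \ref{lm:elliptic} can bound, and it is very
close to a power of $2$.

\begin{theorem}[approximate powers at linear cost]\label{th:pow}
There is a function $\pow:\N\to\Z^+$, definable at cost $m+1$, such that
$\pow(m)\sim2^m$.
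\end{theorem}

We will write large numbers in floating-point form $\mu\cdot\pow(m)$. The
mantissa $\mu$ and the exponent $m$ are so short that we can afford
polynomial cost in computing them.

\begin{theorem}\label{th:poly}
Every polynomial-time computable function $g:\N^k\to\N$ is definable at a
cost polynomial in the length of its input.
\end{theorem}

The study of lengths of Diophantine witnesses goes back to Adleman and
Manders \cite{AM}. Applied to a verifier, Theorem \ref{th:poly} gives the
polynomial-length witnesses for NP sets that they conjectured. For us it is
a tool, and since we know of no published proof, we give one in full. It
uses the classical Legendre approximations to the logarithm (see \cite{AR})
and an encoding of computations by bit masks in the manner of Jones and
Matiyasevich \cite{JM}. It also stores vectors by the Chinese remainder
theorem, as in the work of Davis, Putnam, and Robinson (see \cite{Mat}).
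Idempotent residues serve as Boolean vectors in \cite{PQ} as well.

\section{Counting Solutions in $\Z^d$}\label{sec:4}

The usual way to require $y\ge0$ over $\Z$ is to write $y$ as a sum of
squares. The number of ways to do so depends on both the divisors and the
size of $y$. We remove the first dependence by representing only numbers
that are $-1$ modulo a large factorial. We remove the second with one more
equation, whose number of solutions is inversely proportional to the number
of representations already introduced. Call a system {\em quadratic} if all
its equations have degree at most two.

\begin{lemma}[lifting lemma]\label{lm:lift}
Let $a\ge1$ and $b\ge0$ be integers. Let $S$ be a quadratic system in
unknowns $y_1,\dots,y_l$, two of which are named $K$ and $U$, and let
$\vec y^{\,(j)}$, for $j\ge j_0$, list its solutions in $\N^l$ without
repetition. Suppose that, in the $j$th solution, $K=k_j!$ with
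$k_j\to\infty$, that $U$ is a positive multiple of $K$, and that
\[X=K^{l+1}\prod_{i=1}^l(y_i+1)\]
satisfies $X^2=o(U^a)$ as $j\to\infty$.

Then one can add unknowns and quadratic equations, depending only on $l$,
$a$, and $b$, so that the set of all integer solutions is a disjoint union
of finite sets $Y_j$, for $j\ge j_0$, with the following properties. Every
point of $Y_j$ extends $\vec y^{\,(j)}$ and has norm $O(U^a)$, and
\[|Y_j|\sim U^{a(5+4b)}.\]
\end{lemma}

The important feature is that the final count depends on $U$ alone. To prove
Theorem \ref{th:growth}, we cut $\Z^d$ into thin spherical shells. We use
section \ref{sec:3} to choose $U$ so that $|Y_j|$ is the number of points
that $f$ assigns to the $j$th shell. One further coordinate, taken from a
Pell equation, then moves $Y_j$ out to that shell.

We have not tried to minimize the number of variables, and our construction
relies on sums of squares. This leaves three questions. What is the least
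$d$ for which $\Z^d$ has an algebraic subset of irrational zeta-dimension?
Can a single cubic equation have irrational zeta-dimension? Can the rational
points of a projective variety over $\Q$, counted by height, have an
irrational growth exponent?

{\small
\begin{thebibliography}{99}

\bibitem{AM} L.~Adleman and K.~Manders. Diophantine complexity. In
{\em Proceedings of the 17th Symposium on Foundations of Computer Science},
pages 81--88, 1976.

\bibitem{AR} K.~Alladi and M.~L. Robinson. Legendre polynomials and
irrationality. {\em J. Reine Angew. Math.}, 318:137--155, 1980.

\bibitem{Baragar} A.~Baragar. The exponent for the Markoff--Hurwitz
equations. {\em Pacific J. Math.}, 182:1--21, 1998.

\bibitem{Birch} B.~J. Birch. Forms in many variables.
{\em Proc. Roy. Soc. London Ser. A}, 265:245--263, 1962.

\bibitem{CO} D.~Cantone and E.~G. Omodeo. On the proof of the Diophantine
singlefold-ness conjecture: Canonical height quotients and exact witness
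transfer. arXiv:2611.38234, 2026.

\bibitem{Cremona} J.~E. Cremona. {\em Algorithms for Modular Elliptic
Curves}. Cambridge University Press, second edition, 1997.

\bibitem{DGLMM} D.~Doty, X.~Gu, J.~H. Lutz, E.~Mayordomo, and P.~Moser.
Zeta-dimension. arXiv:cs/0503052, 2005.

\bibitem{DRS} W.~Duke, Z.~Rudnick, and P.~Sarnak. Density of integer points
on affine homogeneous varieties. {\em Duke Math. J.}, 71:143--179, 1993.

\bibitem{FMT} J.~Franke, Yu.~I. Manin, and Yu.~Tschinkel. Rational points of
bounded height on Fano varieties. {\em Invent. Math.}, 95:421--435, 1989.

\bibitem{GMR} A.~Gamburd, M.~Magee, and R.~Ronan. An asymptotic formula for
integer points on Markoff--Hurwitz varieties. {\em Ann. of Math.},
190:751--809, 2019.

\bibitem{HW} G.~H. Hardy and E.~M. Wright. {\em An Introduction to the
Theory of Numbers}. Oxford University Press, fifth edition, 1979.

\bibitem{HM} M.~Hochman and T.~Meyerovitch. A characterization of the
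entropies of multidimensional shifts of finite type. {\em Ann. of Math.},
171:2011--2038, 2010.

\bibitem{JM} J.~P. Jones and Yu.~V. Matiyasevich. Register machine proof of
the theorem on exponential Diophantine representation of enumerable sets.
{\em J. Symbolic Logic}, 49:818--829, 1984.

\bibitem{Mat} Yu.~V. Matiyasevich. {\em Hilbert's Tenth Problem}. MIT Press,
1993.

\bibitem{OpenAI} OpenAI. Single-fold Diophantine representations. Preprint,
github.com/openai/math, September 2026.

\bibitem{Rob} J.~Robinson. Existential definability in arithmetic.
{\em Trans. Amer. Math. Soc.}, 72:437--449, 1952.

\bibitem{AEC} J.~H. Silverman. {\em The Arithmetic of Elliptic Curves}.
Springer, 1986.

\bibitem{Sil95} J.~H. Silverman. Counting integer and rational points on
varieties. {\em Ast\'erisque}, 228:223--236, 1995.

\bibitem{ZW} X.~Zheng and K.~Weihrauch. The arithmetical hierarchy of real
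numbers. {\em Math. Log. Q.}, 47:51--65, 2001.

\bibitem{FF} On the complexity of finite-fold and singlefold Diophantine
representations of exponentiation. Preprint, arXiv:2612.50358.

\bibitem{PQ} Prequadratic Diophantine satisfiability is NEXPTIME-complete.
Preprint, arXiv:2612.34346.

\end{thebibliography}}

\newpage
\appendix

\section{Appendix -- Zeta-Dimension of Algebraic Sets}

This appendix derives the results of section \ref{sec:2} from Theorems
\ref{th:pow} and \ref{th:poly} and Lemma \ref{lm:lift}. Any system can be
made quadratic by introducing unknowns for the partial products of its
monomials. This preserves uniqueness of solutions and the costs in those two
theorems.

\begin{proof}[Proof of Theorem \ref{th:growth}]
Let $f$ be admissible, with $\epsilon$, $C$, and $\varphi$ as in the
definition. Fix a quadratic system defining $\pow$ at linear cost, and an
integer $C_0$ such that the lengths of its unknowns add up to at most
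$C_0(m+1)$. Let $a=2C_0+5$, choose $b\in\N$ with $5+4b>C$, and let
$\theta=a(5+4b)$.

\medskip\noindent{\em The shells.}
Write $j=u^2+v$ with $0\le v\le2u$, and let
\[h_j=u+\frac{v}{2u+1},\qquad H_j=2^{h_j}.\]
Then $H_j$ is increasing, $h_j=\sqrt j+O(1)$, and $H_{j+1}/H_j\to1$. For
$j\ge1$ let
\[F_j=f(H_j)-f(H_{j-1})+j^{-2}f(H_j).\]
Since $f$ is nondecreasing and unbounded,
$\sum_{i\le j}i^{-2}f(H_i)=o(f(H_j))$. Therefore
\begin{equation}\label{eq:sumF}
\sum_{i\le j}F_i\sim f(H_j).
\end{equation}
By the size condition, for all large $j$,
\begin{equation}\label{eq:sizeF}
2^{j^{\epsilon/3}}\le F_j\le2H_j^C.
\end{equation}
We also have
\[\log F_j=\varphi(h_j)+
\log\bigl(1+j^{-2}-2^{\varphi(h_{j-1})-\varphi(h_j)}\bigr).\]
The argument of the last logarithm is at least $j^{-2}$. So $\log F_j$ can
be computed to within $1/(2j)$ in time polynomial in $\ell(j)$.

\medskip\noindent{\em The short parameters.}
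We define six integer functions $K,m,\mu,A,r,\nu$ of $j$. Let $K=\ell(j)!$.
Compute a rational $\lambda$ within $1/j$ of $\log(F_j^{1/\theta}/K)$, let
$m=\lfloor\lambda\rfloor-\ell(j)$, and compute an integer $\mu$ within $1$
of $2^{\lambda-m}$. Let
\[A=2^{\ell(j)^2},\qquad r=\lfloor h_j/\ell(j)^2\rfloor-1,\]
and compute an integer $\nu$ within $1$ of $H_j/A^r$, which lies in
$[A,A^2)$. All six tend to infinity with $j$, and $r/A\to0$. Choose $j_0$ so
that, for $j\ge j_0$, they are positive and $A\ge2r+8$. Give them the value
$0$ for $j<j_0$. They are polynomial-time computable, and
\begin{equation}\label{eq:float}
U:=K\mu\,\pow(m)\sim F_j^{1/\theta},\qquad \nu A^r\sim H_j.
\end{equation}

\medskip\noindent{\em The number of points.}
Regard $j$ as an unknown. Let $S$ consist of the equation $j=j_0+j'$,
quadratic systems for the six functions given by Theorem \ref{th:poly}, the
fixed system for $\pow(m)$, and the equations $\mu'=K\mu$ and
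$U=\mu'\,\pow(m)$. Over $\N$, the system $S$ has exactly one solution for
each $j\ge j_0$ and no others. Apart from $U$ and the unknowns of the system
for $\pow$, every unknown has length $\ell(j)^{O(1)}$. Since $m\le\log U$
for large $j$, the quantity $X$ of Lemma \ref{lm:lift} satisfies
\[\log X\le(C_0+1)\log U+\ell(j)^{O(1)}\le(C_0+2)\log U\]
for large $j$, by \eqref{eq:sizeF} and \eqref{eq:float}. Thus
$X^2\le U^{a-1}$ for large $j$, and the lemma applies. It gives sets $Y_j$
with
\[|Y_j|\sim U^\theta\sim F_j,\]
whose points have norm $O(F_j^{1/(5+4b)})$. This is $o(H_j)$, by
\eqref{eq:sizeF} and the choice of $b$.

\medskip\noindent{\em The position of the points.}
Add integer unknowns $x,y,x',y',z$ and the quadratic equations
\begin{equation}\label{eq:height}
\begin{gathered}
x^2-Axy+y^2=1,\qquad z=\nu x,\\
x=r+1+(A-2)x',\qquad y=r+(A-2)y'.
\end{gathered}
\end{equation}
Let $P$ be the sum of the squares of all the equations introduced so far,
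each written with right-hand side $0$. Then $P$ has degree four.

We use the standard facts (P1)--(P3) on the sequence $\psi_A$, which are
recalled in appendix \ref{app:B}. By (P1),
$(x,y)=\sigma(\psi_A(k+1),\psi_A(k))$ for some $\sigma=\pm1$ and $k\in\Z$.
By (P2), the last two equations say that $\sigma(k+1)\equiv r+1$ and
$\sigma k\equiv r$ modulo $A-2$. As $A-2>2$, this means that $\sigma=1$ and
$k=r+i(A-2)$ for some $i\in\Z$. So $Z(P)$ is a disjoint union of sets
$Y_{j,i}$, for $j\ge j_0$ and $i\in\Z$, with $|Y_{j,i}|=|Y_j|$.

First let $i=0$. By (P3) and $r/A\to0$ we have $x\sim A^r$, so $z\sim H_j$
by \eqref{eq:float}. Since $\nu\to\infty$, all other coordinates are
$o(H_j)$. Hence the points of $Y_{j,0}$ have norm $(1+o(1))H_j$, uniformly.
There is therefore a function $\delta=\delta(n)\to0$ such that, for large
$n$, the ball of radius $n$ contains $Y_{j,0}$ if $H_j\le(1-\delta)n$, and
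misses it if $H_j>(1+\delta)n$. The last $H_j$ not exceeding either of these
two thresholds is asymptotic to $n$. By \eqref{eq:sumF} and the regularity
of $f$, the sets $Y_{j,0}$ contribute $(1+o(1))f(n)$ to $N_P(n)$.

Now let $i\ne0$. Then $|k+1|-1\ge|i|(A-2)-r-2\ge|i|A/2$, so
$|x|\ge2^{|i|A/2}$ by (P3). If $Y_{j,i}$ meets the ball of radius $n$, it
follows that
\[|i|\,2^{\ell(j)^2}\le2\log n.\]
Thus $|i|\le2\log n$ and $j\le J$, where $J=(\log n)^{o(1)}$. These sets
together contribute at most
\[O\bigl(f(H_J)\log n\bigr)\le2^{O(\sqrt J)}\log n\le2^{(\log n)^{o(1)}}\]
points. By the size condition this is $o(f(n))$. Hence $N_P(n)\sim f(n)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:power}]
The function $c\,n^\alpha(\ln n)^\beta$ is increasing and at least $1$ on
$[2^{t_0},\infty)$ for some integer $t_0\ge1$. Extend it by a constant to
$[1,2^{t_0}]$. For $t\ge t_0$ we have
$\varphi(t)=\log c+\alpha t+\beta\log(t\ln2)$, so the function is
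admissible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:spectrum}]
If $A$ is algebraic, then $N_A$ is computable, and so are rational
approximations to within $1/n$ of the quotients in \eqref{eq:entropy}. Thus
1 implies 2.

Assume 2, and take computable rational sequences with $\limsup a_k=\alpha$
and $\liminf b_k=\beta$. There is a single computable sequence with both of
these limits. If $\beta<\alpha$, choose a rational $c\in(\beta,\alpha)$ and
interleave $\max\{a_k,c\}$ with $\min\{b_k,c\}$. If $\beta=\alpha$, use the
theorem of \cite{ZW} that a real that is both $\Sigma_2$ and $\Pi_2$ is the
limit of a computable sequence of rationals.

Fix a program that prints this sequence, and an integer
$R\ge\max\{1,\alpha\}$. Let $q_k$ be the last term printed within $k$ steps
(or $0$ if there is none), moved to the nearest point of $[0,R]$. Then $q_k$
is computable in time polynomial in $k$, $\liminf q_k=\beta$, and
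$\limsup q_k=\alpha$. Let $t_k=2^{k^2}-1$, let $q(\tau)=q_k$ for
$t_k\le\tau<t_{k+1}$, and let
\begin{equation}\label{eq:phi}
\varphi(t)=\sqrt t+\int_0^tq(\tau)\,d\tau,\qquad f(n)=2^{\varphi(\log n)}.
\end{equation}
The function $\varphi$ is increasing, uniformly continuous, and computable
in polynomial time, and $\sqrt t\le\varphi(t)\le\sqrt t+Rt$. So $f$ is
admissible.

Since $t_{k-1}/t_k\to0$, for $t\in[t_k,t_{k+1}]$ the ratio $\varphi(t)/t$ is
within $o(1)$ of a convex combination of $q_{k-1}$ and $q_k$. At $t=t_{k+1}$
it is $q_k+o(1)$. Its lower and upper limits are therefore $\beta$ and
$\alpha$, and Theorem \ref{th:growth} gives the required quartic. The last
assertion follows by taking $\beta=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:universal}]
Let $f_e$ be the function \eqref{eq:phi} obtained from the $e$th program,
with $R=1$. Each $f_e$ is admissible, and the size condition holds for all
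$n\ge2$ with $\epsilon=1/2$ and $C=2$. In the proof of Theorem
\ref{th:growth} we may therefore take $a$, $b$, and $j_0$ independent of
$e$. The six short parameters are polynomial-time functions of the pair
$(e,j)$. By Theorem \ref{th:poly}, one quadratic system $S$ with parameter
$e$ serves for all $e$. The equations added to $S$ do not depend on $e$. We
obtain one quartic $P$ with $N_{P(e,\cdot)}(n)\sim f_e(n)$ for each $e$.
With the proof of Theorem \ref{th:spectrum}, this gives the first assertion.

For the second, note that $\Dimz(A\times\Z^k)=\Dimz(A)+k$, by the product
inequalities of \cite{DGLMM}. So we add $k\le d-d_0$ unconstrained
variables. We force the remaining $d-d_0-k$ variables to vanish by adding
their squares to $P$, which is itself a sum of squares.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:irreducible}]
By Theorem \ref{th:spectrum}, some $\C^d$ has a Zariski closed subset $V$
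with $\Dimz(V\cap\Z^d)=\alpha$. The Zariski topology is Noetherian, so we
may take $V$ minimal. By monotonicity, every proper closed subset of $V$
gives a smaller dimension. In particular $V$ is the closure of $V\cap\Z^d$.
The zeta-dimension of a union of two sets is the larger of their dimensions,
so $V$ is irreducible.
\end{proof}

\section{Appendix -- Diophantine Definitions with Short Witnesses}
\label{app:B}

We first list some conventions, all of which keep solutions unique. An
inequality $u\le v$ stands for $u+w=v$, and $u\ne v$ stands for
$(u-v)^2\ge1$. Quotient and remainder are defined by $x=qy+r$, $r<y$. For
$y\ge1$, the condition $\gcd(x,y)=1$ stands for $xs+1=yt$, $s<y$. This also
gives modular inverses, and it gives $\gcd(x,y)$ as the common divisor with
coprime cofactors. A signed integer is a difference $u-u'$ with $uu'=0$, and
a rational is a signed integer over a positive denominator, in lowest terms.
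The new unknowns in each case have length linear in that of the old ones.

We compose definitions by joining their systems. We also define a function
by describing its value as the only number, or tuple, that satisfies some
equations and inequalities between functions already defined. In doing so we
restrict the candidates so that those functions are applied within their
domains. A wrong candidate then gives no solution, so the cost is determined
by the right one.

For $A\ge3$, define $\psi_A:\Z\to\Z$ by $\psi_A(0)=0$, $\psi_A(1)=1$, and
$\psi_A(k+1)=A\psi_A(k)-\psi_A(k-1)$. This function is odd and strictly
increasing. Of the following facts, the first is standard
\cite[Chapter 2]{Mat}, and the others follow by induction.
\begin{enumerate}
\item[(P1)] The integer solutions of $x^2-Axy+y^2=1$ are the pairs
$\pm(\psi_A(k+1),\psi_A(k))$ with $k\in\Z$. Those with $x>y\ge0$ have the
sign $+$ and $k\ge0$.
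\item[(P2)] $\psi_A(k)\equiv k\pmod{A-2}$.
\item[(P3)] $(A-1)^k\le\psi_A(k+1)\le A^k$ for $k\ge0$.
\item[(P4)] $\psi_A(k+1)-(A-2)\psi_A(k)\equiv2^k\pmod{2A-5}$ for $k\ge0$.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lm:elliptic}]
The group of rational points of the elliptic curve $y^2+y=x^3-x$ is infinite
cyclic, generated by $G=(0,0)$ (curve 37A1 in \cite{Cremona}). For an affine
rational point $R$ with $x(R)=u/w$ in lowest terms, let $H(R)=u^2+w^2$. By
the theory of the canonical height \cite[Theorem VIII.9.3]{AEC}, there are
constants $\eta>0$ and $c$ such that
\[|\log H(kG)-\eta k^2|\le c\qquad(k\ne0).\]
Fix a positive integer $q$ with $2\eta q>4c$. For $k\ne0,-q$, let
$\rho(k)=H((k+q)G)/H(kG)$. Then $\log\rho(k)$ is within $2c$ of
$\eta(2qk+q^2)$, so $\rho$ is strictly increasing and unbounded. Fix an
integer $c'\ge\rho(q+2)$. For each $A\ge2$, exactly one integer $k$
satisfies
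\begin{equation}\label{eq:rho}
\rho(k)\le A+c'<\rho(k+1).
\end{equation}
This $k$ is at least $q+2$, and it lies between two positive constant
multiples of $\log A$.

Our system states that $R$ is an affine rational point of the curve whose
$x$-coordinate differs from those of $G$, $qG$, and $(q+1)G$. It computes
$R+G$, $R+qG$, and $R+(q+1)G$ by the chord formula, and it states that
\[H(R+qG)\le(A+c')H(R),\qquad (A+c')H(R+G)<H(R+(q+1)G).\]
Its only solution has $R=kG$ with $k$ as in \eqref{eq:rho}, and all its
unknowns have length $O(k^2)$. Finally, $\log(2H(R))$ lies between two
positive constant multiples of $(\log A)^2$. So we may take $\Lambda(A)$ to
be a sufficiently large fixed power of $2H(R)$.
\end{proof}

Choose $A_0\ge6$ so that $2\kappa\log A<A-2$ for all $A\ge A_0$. For
$A\ge A_0$ and $n\in\N$, let $\Pell(A,n)$ be the system
\[x^2-Axy+y^2=1,\qquad y<x\le\Lambda(A),\qquad y\bmod(A-2)=n.\]

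\begin{lemma}\label{lm:pell}
The system $\Pell(A,n)$ is solvable if $n\le\log A$, and only if
$n\le2\kappa\log A$. A solution is unique, has $x=\psi_A(n+1)$ and
$y=\psi_A(n)$, and consists of numbers of length $O((\log A)^2)$.
\end{lemma}

\begin{proof}
In any solution, $(x,y)=(\psi_A(k+1),\psi_A(k))$ with $k\ge0$ and
$(A-1)^k\le\Lambda(A)$. Hence $k\le2\kappa\log A<A-2$, and $k=n$ by (P2). If
$n\le\log A$, then $\psi_A(n+1)\le A^n\le\Lambda(A)$, so this pair does give
a solution.
\end{proof}

\begin{lemma}\label{lm:exp}
The function $2^n$ is definable at cost $(n+1)^2$.
\end{lemma}

\begin{proof}
Take an unknown $c$, and put $A=c+A_0$ and $A'=A^{2\kappa}$. Impose
$\Pell(A,n)$ and $\Pell(A',n)$, the latter with unknowns $x',y'$, together
with
\[c=\bigl(x'-(A'-2)y'\bigr)\bmod(2A'-5).\]
In any solution, the first Pell system gives $2^n\le A'<2A'-5$, so $c=2^n$
by (P4). Conversely, if $c=2^n$, then $n\le\log A\le\log A'=O(n+1)$. Both
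Pell systems are then uniquely solvable at the stated cost.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pow}]
Let $s=\lfloor\sqrt m\rfloor+A_0$ and $A=2^s$, and write $m=ns+r$ with
$0\le r<s$. Then $n\le s=\log A$. Let
\[\pow(m)=2^r\psi_A(n+1).\]
By Lemmas \ref{lm:pell} and \ref{lm:exp}, this is definable at cost
$s^2=O(m+1)$. By (P3), $(1-2^{-s})^s\,2^m\le\pow(m)\le2^m$.
\end{proof}

We turn to Theorem \ref{th:poly}. Call a function $g(\vec x;\vec n)$
{\em feasible} if it is definable at a cost polynomial in the lengths of the
$x_i$ and the values of the $n_i$. By Lemma \ref{lm:exp}, $2^n$ is feasible.
So is $\ell(x)$, the only $i$ with $2^i\le2(x+1)<2^{i+1}$. So is
\[x^n=2^{tn}\bmod(2^t-x),\qquad\text{where }t=(n+1)\ell(x)+1.\]
The coefficients of a polynomial $(x_0+x_1t+x_2t^2)^n$ are also feasible,
since they are the base-$t$ digits of its value at $t=(x_0+x_1+x_2)^n+2$. In
particular $\binom{2n}{n}$ is feasible.

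This method does not give $\binom yn$ at a cost polynomial in $\ell(y)$ and
$n$, because it would put $y$ in an exponent. We use logarithms instead.

\begin{lemma}\label{lm:log}
Let $N\ge2$ and $\Omega=(N+1)^{N+1}$. There is a feasible rational-valued
function $\lambda(r,s;N)$, defined whenever $r,s\ge1$,
$\gcd\bigl(s,r\binom{2N}N\bigr)=1$, and $r/s>2\Omega^3$, such that
\[|\lambda(r,s;N)-\ln(1+s/r)|\le(s/r)^{N+1}.\]
\end{lemma}

\begin{proof}
Let $z=r/s$, and let
\[L_k(z)=\sum_{i=0}^k\binom ki^2z^i(z+1)^{k-i},\qquad
M_k(z)=\int_0^1\frac{L_k(z)-L_k(-t)}{z+t}\,dt.\]
Then $k!\,M_k$ is an integer polynomial of degree less than $k$, and
$L_k(z)$ is the $k$th Legendre polynomial evaluated at $1+2z$. We use three
classical properties: $|L_k(-t)|\le1$ on $[0,1]$; $L_k(-t)$ is orthogonal on
$[0,1]$ to all polynomials of lower degree; and
\[(k+1)L_{k+1}=(2k+1)(1+2z)L_k-kL_{k-1}\qquad(k\ge1).\]
Since $\int_0^1L_k(-t)\,dt=0$ for $k\ge1$, the $M_k$ satisfy the same
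recurrence. From $L_0=1$, $M_0=0$, and $M_1=2$ we obtain, by induction,
\begin{equation}\label{eq:wronski}
M_{N+1}L_N-M_NL_{N+1}=\frac2{N+1}.
\end{equation}
Orthogonality also gives
\[L_N(z)\ln(1+1/z)-M_N(z)=\int_0^1\frac{L_N(-t)}{z+t}\,dt
=\int_0^1\frac{L_N(-t)(-t/z)^N}{z+t}\,dt.\]
As $L_N(z)\ge1$, the number $\lambda=M_N(z)/L_N(z)$ is within $z^{-N-1}$ of
$\ln(1+1/z)$. In particular $0\le\lambda\le2/z$. It remains to show that
$\lambda$ is feasible.

Let $D=(N+1)!$. For $k=N,N+1$, consider the integers
\[A_k=s^kL_k(z),\qquad C_k=Ds^kM_k(z).\]
Each $A_k$ is feasible, being the coefficient of $t^k$ in
$\bigl((1+t)(r+(r+s)t)\bigr)^k$. Since $A_N\equiv\binom{2N}Nr^N\pmod s$, the
number $A_N$ is coprime to $s$. By \eqref{eq:wronski},
\[C_{N+1}A_N-C_NA_{N+1}=2\,N!\,s^{2N+1},\]
so $\gcd(A_N,A_{N+1})\le2\,N!\le\Omega$. Now consider the following
conditions on $(a,b,c)\in\N^3$:
\begin{equation}\label{eq:abc}
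(N+1)(bA_N-aA_{N+1})=2cs^{2N+1},\qquad 1\le c\le\Omega,\qquad\Omega^2a<A_N.
\end{equation}
The triple $(C_N,C_{N+1},D)$ satisfies them, because
$0\le C_N/A_N=D\lambda\le2\Omega/z<\Omega^{-2}$. Any solution satisfies
\[(Db-cC_{N+1})A_N=(Da-cC_N)A_{N+1}.\]
Thus $Da-cC_N$ is divisible by $A_N/\gcd(A_N,A_{N+1})$, which is at least
$A_N/\Omega$. Both $Da$ and $cC_N$ lie in $[0,A_N/\Omega)$, so they are
equal. Hence every solution of \eqref{eq:abc} is proportional to
$(C_N,C_{N+1},D)$. Exactly one solution has $\gcd(a,b,c)=1$. It has
polynomial length, and $\lambda=a/(cA_N)$.
\end{proof}

\begin{lemma}\label{lm:binom}
For $x,n\ge1$ and $y\ge0$, the function
\[\bin(y,x;n)=\sum_{i=0}^n\binom yi x^i\]
is feasible. So are $(y;n)\mapsto\binom yn$ and $n!$.
\end{lemma}

\begin{proof}
Let $N=2n+3$, $\Omega=(N+1)^{N+1}$, and
\[Z=\Bigl(\Omega\tbinom{2N}N(y+1)x\Bigr)^{8n},\qquad
T_0=\sum_{i=1}^n\binom yiZ^{n-i}.\]
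Then $0\le T_0\le2yZ^{n-1}$, and
\begin{equation}\label{eq:tail}
0\le(1+1/Z)^y-1-T_0Z^{-n}\le2(y/Z)^{n+1}\le Z^{-n}/100.
\end{equation}
For an integer $T$ with $0\le T\le2yZ^{n-1}$, let
\begin{align*}
\Delta(T)&=\ln\Bigl(1+\frac{TZ+1}{Z^{n+1}}\Bigr)-y\ln\Bigl(1+\frac1Z\Bigr),\\
\widetilde\Delta(T)&=\lambda(Z^{n+1},TZ+1;N)-y\,\lambda(Z,1;N).
\end{align*}
Lemma \ref{lm:log} applies to both terms, since $TZ+1$ is coprime to $Z$ and
\[\frac{Z^{n+1}}{TZ+1}\ge\frac Z{2y+1}\ge\sqrt Z>2\Omega^3.\]
It gives $|\widetilde\Delta(T)-\Delta(T)|\le(y+1)Z^{-n-2}\le Z^{-n}/100$. By
\eqref{eq:tail}, $|\Delta(T_0)|\le Z^{-n}/100$. By the mean value theorem,
$|\Delta(T)-\Delta(T_0)|\ge Z^{-n}/2$ for $T\ne T_0$. So $T_0$ is the only
$T$ in the stated range with $|\widetilde\Delta(T)|\le Z^{-n}/10$, and $T_0$
is feasible.

Both $\binom yn$ and $\bin(y,x;n)$ are less than $Z-1$. Therefore
\[\binom yn=T_0\bmod Z,\qquad \bin(y,x;n)=x^n(Z^n+T_0)\bmod(xZ-1).\]
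Finally, $n!=\lfloor y^n/\binom yn\rfloor$ for $y>(2n)^{n+1}$ \cite{Rob}.
\end{proof}

\begin{lemma}\label{lm:and}
The bitwise conjunction of two natural numbers $x$ and $x'$ is definable at
a cost polynomial in $\ell(x)+\ell(x')$.
\end{lemma}

\begin{proof}
Let $n=c_1(\ell(x)+\ell(x'))^2$, let $\mathcal P$ be the set of primes in
$(n,2n]$, and let $m=|\mathcal P|\le n$. By Chebyshev's estimates, we can fix
the constant $c_1\ge8$ so that $x,x'<2^m$ always holds. The product of these
primes is feasible, being
\[\Pi=\tbinom{2n}n\big/\gcd\bigl(\tbinom{2n}n,(n!)^{2n}\bigr).\]
Put
\[X=n+2,\quad Y=X^{2n+1},\quad W=X^{2n}Y^n,\quad h=\ell(nW),\quad k=2h,
\quad Q=\Pi^k.\]
Then $nW<2^h$, and $k$ is polynomial in $n$. Below, $p$ ranges over
$\mathcal P$.

\medskip\noindent{\em Lists.}
Call $v<Q^2$ a {\em list} if $Q^2$ divides $\binom vn$. Each $p$ exceeds
$n$, so it divides at most one of $v,v-1,\dots,v-n+1$, and it does not
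divide $n!$. Hence $v$ is a list exactly when, for each $p$, there is
$v_p\in\{0,\dots,n-1\}$ with $v\equiv v_p\pmod{p^{2k}}$. By the Chinese
remainder theorem, lists correspond bijectively to such families $(v_p)$.

For a list $v$ and $b\ge2$, write $b^{[v]}=\bin(v,b-1;n)$. This is a
polynomial in $v$ whose denominators divide $n!$, so
\[b^{[v]}\equiv b^{v_p}\pmod{p^{2k}}.\]
There is exactly one list $\gamma$ for which $\Pi$ divides $g=\gamma+n+1$,
namely the one with $\gamma_p=p-n-1$. Thus $g\equiv p\pmod{p^{2k}}$. It
follows that exactly one $R<Q$ satisfies $g^kR\equiv Q\pmod{Q^2}$, and that
$R\equiv Q/p^k\pmod{p^k}$ for each $p$. So $\gamma$, $g$, and $R$ are
feasible.

\medskip\noindent{\em Sums.}
For $t\ge2$ let
\[\rho(t)=\sum_{i<h}\binom ki(t-1)^i=\bin(k,t-1;h-1).\]
Since $p$ is odd and $p>8$, the binomial theorem gives
\[\rho(p)\equiv p^k\pmod{2^h},\qquad 0\le\rho(p)\le4^hp^h\le2^{-h}p^k.\]
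Define the feasible function
\[\Tr(w)=Q^{-1}\bigl(w\rho(g)R\bmod Q\bigr)\bmod2^h,\]
where the inverse is taken modulo $2^h$. We claim that
\begin{equation}\label{eq:trace}
\Tr(w)=\sum_pw_p\quad\text{if $w\equiv w_p\!\!\pmod{p^k}$ and
$0\le w_p\le W$ for all $p$.}
\end{equation}
To see this, let $\sigma=\sum_pw_p\rho(p)Q/p^k$. Then
$0\le\sigma\le nW2^{-h}Q<Q$, and $\sigma\equiv w\rho(g)R$ modulo each $p^k$.
So $\sigma=w\rho(g)R\bmod Q$. Also $\sigma\equiv Q\sum_pw_p\pmod{2^h}$ and
$\sum_pw_p<2^h$. This proves \eqref{eq:trace}. In particular $m=\Tr(1)$ is
feasible.

\medskip\noindent{\em Numbering the primes.}
Let $p_0<\dots<p_{m-1}$ be the members of $\mathcal P$, and write $v_i$ for
$v_{p_i}$. Consider the equation
\begin{equation}\label{eq:rank}
X^nY^m+\Tr\bigl(X^{[\gamma]}Y^{[\iota]}\bigr)
=X^c+XY\,\Tr\bigl(X^{[\gamma]}X^{[\delta]}Y^{[\iota]}\bigr)
\end{equation}
in two lists $\iota,\delta$ and a number $c<n$. By \eqref{eq:trace}, each
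side is a sum of $m+1<X$ terms $X^uY^v$ with $u\le2n$. By the uniqueness of
base-$X$ expansions, \eqref{eq:rank} says that the multisets
\[\{(n,m)\}\cup\{(\gamma_i,\iota_i)\mid i<m\}\quad\text{and}\quad
\{(c,0)\}\cup\{(\gamma_i+\delta_i+1,\iota_i+1)\mid i<m\}\]
are equal. Put $\gamma_m=n$, so that $\gamma_0<\dots<\gamma_m$. In a
solution, the numbers $\gamma_i+\delta_i+1$ are distinct members of this
sequence, and the $i$th exceeds $\gamma_i$. Downward induction gives
$\gamma_i+\delta_i+1=\gamma_{i+1}$, and then $c=\gamma_0$. Comparing second
coordinates gives $\iota_i=i$. Conversely, these values satisfy
\eqref{eq:rank}. So the list $\iota$ with $\iota_i=i$ is feasible.

\medskip\noindent{\em Bits.}
A list $\beta$ satisfies $\beta^2\equiv\beta\pmod Q$ exactly when every
$\beta_i$ is $0$ or $1$. In that case
$\Tr(\beta\,2^{[\iota]})=\sum_{i<m}\beta_i2^i$. So there are unique such
lists $\beta$ and $\beta'$ with $\Tr(\beta\,2^{[\iota]})=x$ and
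$\Tr(\beta'\,2^{[\iota]})=x'$. The bitwise conjunction of $x$ and $x'$ is
$\Tr(\beta\beta'\,2^{[\iota]})$. We have applied a fixed number of feasible
functions, and all lengths and exponents are polynomial in $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:poly}]
Using a polynomial pairing function, we may assume that $g$ has one argument
$x$. Take a deterministic one-tape Turing machine that computes $g$ in
polynomial time, with input and output written from cell $1$ onward, least
significant bit first. The head starts on cell $1$, and a halting
configuration is left unchanged. Choose $T\ge\ell(x)+2$, a polynomial in
$\ell(x)$, so that the machine halts within $T$ steps and uses only cells
$1,\dots,T-2$.

Describe each cell by a fixed number $c$ of bits. There is one bit for each
nonblank symbol, and one for each control state, set only when the head is
on the cell. The bits of a cell at time $t+1$ are Boolean functions of the
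bits of that cell and its two neighbors at time $t$. For $1\le i\le c$, let
$Y_i$ be the number whose binary digit in position $tT+u$, for $0\le t\le T$
and $0\le u<T$, is the $i$th bit of cell $u$ at time $t$. Cells $0$ and
$T-1$ stay blank, so
\begin{equation}\label{eq:tableau}
Y_i=I_i+2^T\,\Phi_i(Y_1,\dots,Y_c)\qquad(1\le i\le c).
\end{equation}
Here $\Phi_i$ is a fixed bitwise Boolean combination, on the lowest $T^2$
positions, of the numbers $2Y_j$, $Y_j$, and $\lfloor Y_j/2\rfloor$. The
number $I_i<2^T$ describes the initial configuration, and it is a bitwise
combination of $2x$, $2^{\ell(x)+1}-2$, and $2$. Bitwise complement on a
given number of positions is a subtraction, so Lemma \ref{lm:and} shows that
$I_i$ and $\Phi_i$ are feasible.

Equations \eqref{eq:tableau} determine each binary digit of the $Y_i$ from
digits in lower positions. They therefore have no other solution. The $Y_i$
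have polynomial length, and $g(x)=\lfloor Y_i/2^{T^2}\rfloor$, where $i$ is
the bit for the symbol $1$.
\end{proof}

\section{Appendix -- Counting Solutions in $\Z^d$}

Let $r_6(N)$ be the number of $\vec s\in\Z^6$ with $\norm{\vec s}^2=N$.

\begin{lemma}\label{lm:six}
If $k\ge4$ and $W$ is a positive multiple of $k!$, then
$r_6(W-1)=(20+O(1/k))\,W^2$, with an absolute implied constant.
\end{lemma}

\begin{proof}
Let $N=W-1$, and let $\chi$ be the nontrivial character modulo $4$. Jacobi's
formula \cite[Section 20.13]{HW} is
\[r_6(N)=\sum_{q\mid N}\bigl(16\chi(q)-4\chi(N/q)\bigr)(N/q)^2.\]
Since $N\equiv3\pmod4$, we have $\chi(N/q)=-\chi(q)$. Hence
$r_6(N)=20N^2\sum_{q\mid N}\chi(q)q^{-2}$. Every divisor $q>1$ of $N$
exceeds $k$, so the sum is $1+O(1/k)$. Finally, $N^2=(1+O(1/k))W^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:lift}]
Let $M=64\cdot20^{l+b+1}$. Let all unknowns range over $\Z$. Add unknowns
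$t,v\in\Z$ and $\vec s_0,\dots,\vec s_l,\vec u_0,\dots,\vec u_b\in\Z^6$,
together with the equations
\begin{align}
K&=1+\norm{\vec s_0}^2,\label{eq:L0}\\
K(y_i+1)&=1+\norm{\vec s_i}^2\qquad(1\le i\le l),\label{eq:L1}\\
U^{2a}-(MX^2t)^2&=1+\norm{\vec u_0}^2,\label{eq:L2}\\
U^{2a}&=1+\norm{\vec u_i}^2\qquad(1\le i\le b),\label{eq:L3}\\
v^3&=v.\label{eq:L4}
\end{align}
To make them quadratic, introduce unknowns for the partial products of $X$,
for $X^2$ and $X^2t$, for $U^2,\dots,U^a$, and for $v^2$. These are
determined by the other unknowns.

Equation \eqref{eq:L0} forces $K\ge1$, and then \eqref{eq:L1} forces
$y_i\ge0$. So every integer solution extends some $\vec y^{\,(j)}$. Let
$Y_j$ be the set of solutions extending $\vec y^{\,(j)}$. By \eqref{eq:L2},
$|t|\le|X^2t|\le U^a$. Together with the other equations and
$X^2=o(U^a)$, this shows that $Y_j$ is finite and that its points have norm
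$O(U^a)$.

We now count $Y_j$ as $j\to\infty$. The left-hand sides of
\eqref{eq:L0}--\eqref{eq:L3} are all multiples of $K=k_j!$, so Lemma
\ref{lm:six} applies uniformly whenever they are positive. The number of
solutions of \eqref{eq:L0} and \eqref{eq:L1} is asymptotic to
\[20^{l+1}K^2\prod_{i=1}^lK^2(y_i+1)^2=20^{l+1}X^2.\]
Let $L=U^a/(MX^2)$, which tends to infinity. The number of solutions
$(t,\vec u_0)$ of \eqref{eq:L2} is asymptotic to
\[20\,U^{4a}\sum_{|t|<L}\Bigl(1-\frac{t^2}{L^2}\Bigr)^2
\sim20\,U^{4a}L\int_{-1}^1(1-\tau^2)^2\,d\tau
=\frac{64\,U^{5a}}{3MX^2}.\]
The equations \eqref{eq:L3} have $(1+o(1))\,20^bU^{4ab}$ solutions, and
\eqref{eq:L4} has three. These four choices are independent, so
\[|Y_j|\sim20^{l+1}X^2\cdot\frac{64\,U^{5a}}{3MX^2}\cdot20^bU^{4ab}\cdot3
=U^{a(5+4b)}.\qedhere\]
\end{proof}

\end{document}
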